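# Normalized 2-D SSM: A Square-Root Law for Approximate Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2-D SSM layer of Baron, Zimerman and Wolf can express full-rank convolution kernels, which separates it from layers that treat each axis independently. The layer also halves its recurrence to keep the kernel bounded. We determine how much rank this normalized layer retains when a relative Frobenius error is allowed. For one channel with $N\ge2$ diagonal states on an $L\times L$ grid, the largest $\varepsilon$-rank, for $\varepsilon\le1/2$, is of order

$$\min\Big\{L,\sqrt{L(N+\log(1/\varepsilon))}\Big\}\qquad\text{or}\qquad \min\Big\{L,\,N\sqrt{L\log(1/\varepsilon)}\Big\}.$$

The first order holds for the real variant, whose transition entries lie in $[0,1]$, and the second for the complex variant. Both follow from one tight bound that depends on the number of distinct phases. The upper bounds allow arbitrary read-out weights and arbitrary cancellation between states. Replacing the diagonal matrices by dense contractions gains at most a factor $O(\sqrt{\log N})$ over the complex variant.

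## 1 Introduction

The rank of a two-dimensional kernel counts the separable filters needed to reproduce it. Baron, Zimerman and Wolf [1] use this measure to compare their 2-D SSM layer, built on Roesser's recurrence [2], with S4ND [3]. With one hidden dimension, S4ND gives rank one, whereas the 2-D SSM can give rank $L$ [1, Theorems 4.1 and 4.2].

Exact rank can be carried by very small singular values. The full-rank example in [1] is a Pascal triangle computed from the unnormalized recurrence. After the factor $1/2$ of [1, Sec. 3.2] is inserted, its entries are $2^{-i-j}\binom ij$, up to transposition. This matrix is still invertible. However, its corner entry is $1$ and its $n$-th antidiagonal sums to at most $0.81^n$, so a matrix of rank $O(\log(1/\varepsilon))$ approximates it for every $L$.

We ask how large a separation any choice of parameters can achieve once approximation is allowed.

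**Our main contribution** is the answer, up to absolute constants, for all grid sizes, state sizes $N\ge2$ and errors $\varepsilon\le1/2$. At fixed $\varepsilon$ and for one channel, the results are as follows.

| Layer | Largest approximate rank | States needed to match the identity kernel within relative error $1/2$ |
|---|---|---|
| Normalized, real | $\Theta(\min\{L,\sqrt{NL}\})$ | $\Theta(L)$ |
| Normalized, complex | $\Theta(\min\{L,N\sqrt L\})$ | $\Theta(\sqrt L)$ |
| Unnormalized | $\Theta(L)$ | $1$ |

This has three consequences. (i) The separation from S4ND has a robust version, but for fixed $N$ its order is $\sqrt L$ rather than $L$. (ii) Complex states improve on real ones by a factor of order $\sqrt N$ when $N\le\sqrt L$. (iii) The square-root ceiling comes from the normalization, since it persists for dense transition matrices of norm at most one.

## 2 Background and Notations

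**Framing.** We study the linear core of the layer: one channel, two axes and one scan direction.

**The normalized layer.** The states $h_{i,j},v_{i,j}\in\mathbb C^N$ vanish at negative indices and satisfy

$$
\begin{aligned}
h_{i,j}&=\tfrac12(A_1h_{i-1,j}+A_2v_{i-1,j})+B_1u_{i,j},\\
v_{i,j}&=\tfrac12(A_3h_{i,j-1}+A_4v_{i,j-1})+B_2u_{i,j}.
\end{aligned}\tag{1}
$$

The output is the real part of $C_1h_{i,j}+C_2v_{i,j}+Du_{i,j}$. This is Eq. 12 of [1], with the input timing of its Eqs. 4–6. The *plain kernel* $K$ is the response to a unit impulse at the origin, restricted to $0\le i,j<L$.

**Relaxation.** Section 3.2 of [1] also modifies the first row and column. Accordingly, the *relaxed kernel* is the impulse response computed without the factor $1/2$ at cells with $i=0$ or $j=0$, and with $C_1,C_2$ doubled at those cells. We treat both kernels.

**Real, complex and dense layers.** A *complex* layer has diagonal $A_1,\dots,A_4$ with entries in the closed unit disc. A *real* layer has diagonal entries in $[0,1]$ and real remaining parameters. These are the two variants of [1], with the endpoints of the parameter ranges included. A *dense* layer has arbitrary $A_k$ of spectral norm at most one. We place no bounds on $B_1,B_2,C_1,C_2,D$.

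A diagonal layer has *at most $J$ phases* if the diagonal entries of $A_4$ lie on $J$ radii of the unit disc. A real layer has one phase, and every complex layer has at most $N$.

### 2.1 Notation

We write $\lesssim,\gtrsim,\asymp$ for comparisons up to positive absolute constants. Logarithms are natural. The approximate rank is

$$\operatorname{rank}_\varepsilon(K)=\min\{\operatorname{rank}K':\|K-K'\|_F\le\varepsilon\|K\|_F\}.$$

For unit-variance white-noise input, $\|K-K'\|_F^2$ is the mean squared difference of the two outputs at the last pixel.

We use two consequences of the Eckart–Young theorem. First, $\operatorname{rank}_\varepsilon(K)>\rho$ is an open condition on $K$, so a lower bound may be proved on a limit of kernels. Second, for $K\ne0$,

$$\operatorname{rank}_{1/2}(K)\ge\tfrac34\,\|K\|_F^2/\|K\|_2^2.\tag{2}$$

### 2.2 Other related work

**Multi-dimensional recurrences.** The closest result we know is the exact-rank separation of [1]. Pöppel et al. [4] observe that the factor $1/2$ confines long-range propagation to the diagonal direction, and they design more flexible stabilizations. Our bounds quantify what arbitrary combinations of states can express under this factor.

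**One-dimensional SSMs.** Ran-Milo et al. [5] separate real and complex diagonal SSMs using oscillatory targets. Yu, Mahoney and Erichson [6] use the numerical rank of the Hankel operator to measure expressiveness. That rank is at most the state size, whereas the rank studied here grows with the grid.

**Singular value bounds.** We take from Beckermann and Townsend [7] the idea of obtaining low-rank approximations from a rational function that is small on one spectrum and large on another. Extensions cover non-normal coefficients [8] and analytic kernels [9]. For a single state, our upper bound is an instance of this approach.

Applying it state by state would measure the error against the sum of the norms of the $N$ summands, which can be arbitrarily larger than $\|K\|_F$. It would also make the rank bound linear in $N$ for real layers. Our construction avoids both losses.

We also use the classical Möbius maps of the matrix ball [10]. Our lower bound uses Ingham's Fourier minorant argument [11], whose analogue for Gaussian kernel matrices is standard [12].

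## 3 Method

The upper bounds multiply the generating function of the kernel by a function close to $1$ that cancels the poles coupling the two axes. The lower bounds sharpen and subsample a binomial ridge.

### 3.1 The Kernel as a Rational Function

Appending a conjugate copy of the system implements the real part of the output. This at most doubles $N$ and $J$, so in the upper bounds we omit the real part.

Let $F(x,y)$, $H(x,y)$ and $V(x,y)$ be the generating functions, over the whole quadrant, of the impulse response and of its two states. They converge near the origin, and

$$H=\tfrac x2(A_1H+A_2V)+f(x),\qquad V=\tfrac y2(A_3H+A_4V)+g(y).$$

For the plain kernel, $f=B_1$ and $g=B_2$. For the relaxed kernel,

$$
\begin{aligned}
f&=B_1+\tfrac x2(I-xA_1)^{-1}(A_1B_1+A_2B_2),\\
g&=B_2+\tfrac y2(I-yA_4)^{-1}(A_3B_1+A_4B_2).
\end{aligned}
$$

The doubled read-out then adds to $F$ the term $2C_2(g(y)-B_2)$ and a series in $x$ alone.

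Eliminating $H$ gives $(I-y\Phi(x))V=g(y)+yA_3(2I-xA_1)^{-1}f(x)$, where

$$\Phi(x)=\tfrac12\big(A_4+\Psi(x)\big),\qquad \Psi(x)=xA_3(2I-xA_1)^{-1}A_2.\tag{3}$$

For $|x|\le1$ we have $\|\Psi(x)\|_2\le1$. Thus the normalization makes $\Phi(x)$ the midpoint of two contractions, one of which does not depend on $x$.

Put $\chi(x,y)=\det(I-y\Phi(x))$ and $q(y)=\det(I-yA_4)$. By Cramer's rule, for both kernels,

$$q(y)\,\chi(x,y)\,F(x,y)\ \text{ is a polynomial in $y$ of degree at most }2N.\tag{4}$$

### 3.2 Replacing the Poles

**Lemma 3.1.** *Let $0<r<1$, and let $G$ be holomorphic near the closed unit bidisc. Suppose that:*

*(a) $|1-G(x,y)|\le\varepsilon r^L$ whenever $|x|=|y|=1$.*

*(b) There is a polynomial $Q$ of degree at most $\rho$, with $Q(0)\neq0$, such that for each $|x|\le1$ the function $Q(y)G(x,y)/\chi(x,ry)$ is a polynomial in $y$ of degree at most $\rho$.*

*Then $\operatorname{rank}_\varepsilon(K)\le\rho+2N+1$.*

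*Proof.* Let $K'$ consist of the coefficients of $G(x,y/r)F(x,y)$ with $i,j<L$. By (4) and (b), there are series $f_l$ with

$$G(x,y/r)F(x,y)=\sum_{l=0}^{\rho+2N}f_l(x)\,\frac{y^l}{Q(y/r)\,q(y)}.\tag{5}$$

Hence $\operatorname{rank}K'\le\rho+2N+1$.

The matrix $K'$ is unchanged if $F$ is replaced by $F_L=\sum_{i,j<L}K_{ij}x^iy^j$. Within this window, the substitution $y\mapsto ry$ multiplies each coefficient by a number in $[r^L,1]$. Parseval's identity on the torus gives

$$\|K-K'\|_F\le r^{-L}\big\|(1-G(x,y))F_L(x,ry)\big\|_{L^2}\le\varepsilon\|K\|_F.\qquad\square$$

The error is measured against the finite kernel itself, so cancellation between states has no effect on the bound.

### 3.3 Kernels of High Rank

Write $n=i+j$, $d=i-j$ and $P_{ij}=2^{-n}\binom ni$. Consider one state with $A_1=A_2=\alpha$, $A_3=A_4=\beta$, $B_1=B_2=1$ and $C_1=C_2=1/2$. Its generating function is $(1-(\alpha x+\beta y)/2)^{-1}$, so its plain kernel is $\alpha^i\beta^jP_{ij}$ before the real part is taken.

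The matrix $P$ is a ridge of width about $\sqrt L$ around the diagonal. Our examples are $P$ and the matrices

$$K_{ij}=(n+1)\,P_{ij}\;p(d)\;\mathbf 1[m\mid d].\tag{6}$$

The factor $n+1$ moves the mass away from the origin. The polynomial $p$ narrows the ridge, at a cost of about $\deg p$ states per phase. The indicator splits the matrix into $m$ independent blocks, at a cost of $m$ phases.

## 4 Model Analysis

### 4.1 Expressiveness

**Theorem 4.1.** *Let $L\ge1$, $N\ge2$, $1\le J\le N$ and $0<\varepsilon\le1/2$. Over diagonal layers with $N$ states and at most $J$ phases,*

$$\max\operatorname{rank}_\varepsilon(K)\ \asymp\ \min\Big\{L,\ \sqrt{JL\big(N+J\log(1/\varepsilon)\big)}\Big\}.$$

*For $J=1$, real layers attain this order.*

The choices $J=1$ and $J=N$ give the two formulas of the abstract.

**Theorem 4.2.** *For $0<\varepsilon\le1/2$, every dense layer with $N$ states satisfies*

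$$\operatorname{rank}_\varepsilon(K)\lesssim N\sqrt{L\log(2N/\varepsilon)}.$$

In particular, for $N\ge2$ and $\varepsilon\le1/N$, dense layers and complex diagonal layers have the same largest approximate rank up to constants.

**Assumptions.** All statements in this section hold separately for plain and for relaxed kernels. The condition $N\ge2$ in Theorem 4.1 is used only in the lower bound for relaxed kernels.

Appendices A and B prove the two upper bounds, and Appendix C proves the lower bound.

### 4.2 Consequences for Spatial Modeling

**Comparison with S4ND.** A *separable SSM of order $\rho$* has kernel $(\mathsf A^i\mathsf b)^\top\mathsf C\,(\mathsf A'^{\,j}\mathsf b')$, with arbitrary complex $\rho\times\rho$ matrices $\mathsf A,\mathsf A',\mathsf C$. This is the discrete form of S4ND with unrestricted transitions and read-out. The approximations of Section 3.2 can be realized in this form.

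**Corollary 4.3.** *Let $N\ge2$ and $0<\varepsilon\le1/2$. The least order at which separable SSMs approximate every real $N$-state kernel within relative error $\varepsilon$ is $\asymp\min\{L,\sqrt{L(N+\log(1/\varepsilon))}\}$. For complex layers it is $\asymp\min\{L,N\sqrt{L\log(1/\varepsilon)}\}$.*

**Long diagonal dependencies.** The identity kernel $I_L$ sums the input along a diagonal one pixel wide. Without the factor $1/2$, one state produces it exactly: take $A_2=A_3=B_1=C_1=1$ and all other parameters zero. With the factor, the cost is polynomial.

**Corollary 4.4.** *For all sufficiently large $L$ and all $J\ge1$, the least number of states with which a diagonal layer with at most $J$ phases achieves $\|K-I_L\|_F\le\frac12\|I_L\|_F$ is $\asymp\max\{L/J,\sqrt L\}$. For real layers it is $\asymp L$.*

Both corollaries are proved in Appendix D.

## 5 Limitations

Our constants are large. The results describe scaling and do not predict accuracy on the small patch grids used in [1]. They concern one channel and one scan direction, rather than a whole network.

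The examples (6) are obtained as limits in which large read-out weights cancel, and we do not claim that training finds them. For dense layers at constant error, a gap of order $\sqrt{\log N}$ remains between our bounds.

## 6 Conclusions

We determined the largest approximate rank of the normalized diagonal 2-D SSM layer in terms of its grid size, state size, number of phases and error. For fixed state size and error, the full-rank separation from S4ND becomes a separation of order $\sqrt L$, even if dense contractions are allowed. Baron et al. leave the choice of normalization open. Our results show that reaching approximate rank proportional to $L$ with a bounded number of states requires changing it.

## A Upper Bound for Diagonal Layers

Let $\tau=\lceil N/J+\log(1/\varepsilon)\rceil\ge2$. We prove $\operatorname{rank}_\varepsilon(K)\lesssim J\sqrt{L\tau}$. This is trivial if $\tau>L/4$. Otherwise, choose a power of two $M$ with $\sqrt{L/\tau}\le M<2\sqrt{L/\tau}$, and set

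$$\omega=1/M\le\tfrac12,\qquad \alpha=1-\omega,\qquad r=\sqrt{1-\omega^2}.$$

Then $r^{-L}\le e^{\omega^2L}\le e^\tau$.

**Locating the poles.** Here $\Phi=\operatorname{diag}(\varphi_1,\dots,\varphi_N)$. Let $\xi_n$ be the unit endpoint of the radius containing $(A_4)_{nn}$, chosen among the $J$ given radii. Assign state $n$ to an $M$-th root of unity $\zeta$ with $|\zeta-\xi_n|\le\pi\omega$, using the same root for equal $\xi_n$. This partitions the states into at most $J$ groups.

Put $w_n(x)=r\bar\zeta\varphi_n(x)$. We claim that for $|x|\le1$,

$$w_n(x)\in\Omega:=\{w:(\omega+|1-w|)^2\le49(1-|w|^2)\}.$$

By (3), $z=\bar\xi_n\varphi_n(x)$ lies within distance $1/2$ of $[0,1/2]$. Hence $|z-\frac14|\le\frac34$, which is equivalent to $|1-z|^2\le3(1-|z|^2)$. The number $\Delta=(1-|w_n|^2)^{1/2}$ satisfies $\Delta\ge\omega$ and $\Delta^2\ge1-|z|^2$. The claim follows from

$$\omega+|1-w_n|\le\omega+|1-z|+\pi\omega+(1-r)\le(2+\sqrt3+\pi)\Delta\le7\Delta.$$

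**Lemma A.1.** *There are polynomials $a,b$ with $\deg b\le\deg a=m\lesssim M$ such that all zeros of $a$ lie in the open unit disc, $b$ has no zeros in the closed disc, and $R=a/b$ satisfies*

$$|R(z)|=|1-\alpha z|\quad(|z|=1),\qquad |R(w)|\le\omega/800\quad(w\in\Omega).$$

*Proof.* For the scales $\delta\in\{\omega,2\omega,4\omega,\dots,1\}$, define

$$\beta_\delta(z)=\frac{z-(1-\delta)}{1-(1-\delta)z},\qquad R(z)=(1-\alpha z)\prod_\delta\beta_\delta(z)^{4000/\delta}.$$

The exponents are integers with sum $m\le8000M$. The factor $1-\alpha z$ cancels one denominator of $\beta_\omega$. Since $|\beta_\delta|=1$ on the circle, only the bound on $\Omega$ remains to be checked.

Let $w\in\Omega$ and $\sigma=\omega+|1-w|\in[\omega,3]$. Every $|\beta_\delta(w)|$ is at most one, and for $\delta\le\sigma$,

$$1-|\beta_\delta(w)|^2=\frac{\delta(2-\delta)(1-|w|^2)}{|1-(1-\delta)w|^2}\ge\frac{\delta(1-|w|^2)}{4\sigma^2}\ge\frac\delta{196}.$$

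Each such scale contributes a factor at most $e^{-4000/392}<1/3200$. If there are $s$ such scales, then $s\ge1$ and $\sigma\le2^{s+1}\omega\le4^s\omega$. Since $|1-\alpha w|\le\sigma$, we get $|R(w)|\le\omega\,800^{-s}$. $\square$

Define

$$U(y)=\frac1{R(1/y)}=\frac{\tilde b(y)}{\tilde a(y)},\qquad \tilde a(y)=y^ma(1/y),\quad \tilde b(y)=y^mb(1/y).$$

The polynomial $\tilde a$ has no zeros in the closed disc, and $|U(y)|=|1-\alpha y|^{-1}$ on the circle. For $|w|<1$,

$$\tilde a(y)\big(1-R(w)U(y)\big)\ \text{ is a polynomial of degree at most $m$ divisible by }1-wy.\tag{7}$$

Indeed, it vanishes at $y=1/w$ when $w\ne0$, and divisibility is trivial when $w=0$.

**The multiplier.** Consider the group of a root $\zeta$, with $k=k_\zeta$ states. For $n$ in this group, put $z_n=R(w_n(x))U(\zeta y)$. Let $c_l$ be the sum of all monomials of degree $l$ in these $k$ quantities. Define

$$G_\zeta=\prod_n(1-z_n)\sum_{l<k+\tau}c_l,\qquad G=\prod_\zeta G_\zeta,$$

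where the last product runs over nonempty groups. The function $G$ is holomorphic near the closed bidisc.

**Degree.** Each $G_\zeta$ is a polynomial in $U(\zeta y)$ of degree less than $2k_\zeta+\tau$, with coefficients depending only on $x$. By (7), its factor $1-z_n$ supplies the factor $1-ry\varphi_n(x)$ of $\chi(x,ry)$. Thus condition (b) of Lemma 3.1 holds with

$$Q(y)=\prod_\zeta\tilde a(\zeta y)^{2k_\zeta+\tau},\qquad \rho=m(2N+J\tau)\le3mJ\tau\lesssim J\sqrt{L\tau}.$$

**Error.** Let $|x|=|y|=1$, and put $\theta_\zeta=\omega/|1-\alpha\zeta y|\le1$. In the group of $\zeta$ we have $|z_n|\le\eta:=\theta_\zeta/800$. Also

$$\sum_{l\ge0}c_l=\prod_n(1-z_n)^{-1},\qquad |c_l|\le\binom{l+k-1}{l}\eta^l\le2^{l+k-1}\eta^l.$$

Therefore

$$|1-G_\zeta|\le2^k\sum_{l\ge k+\tau}|c_l|\le4^k(2\eta)^{k+\tau}\le(8\eta)^{k+\tau}\le100^{-\tau}\theta_\zeta^2.$$

Summing the Fourier series of the Poisson kernel over all $M$-th roots of unity, and using $\alpha^M\le1/e$, gives

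$$\sum_{\zeta^M=1}\theta_\zeta^2=\frac{\omega^2M}{1-\alpha^2}\sum_{l\in M\mathbb Z}\alpha^{|l|}y^l\le\frac{1+\alpha^M}{1-\alpha^M}\le3.$$

Consequently,

$$|1-G|\le\exp(3\cdot100^{-\tau})-1\le6\cdot100^{-\tau}\le e^{-2\tau}\le\varepsilon r^L.$$

Lemma 3.1 applies. Since $N\le J\tau\le J\sqrt{L\tau}$, it gives the upper bound of Theorem 4.1. $\square$

## B Upper Bound for Dense Layers

Let $\tau=\log(2N/\varepsilon)$. We may again assume $\tau\le L/4$. Put $\omega=\sqrt{\tau/L}$ and $r=\sqrt{1-\omega^2}$, so that $r^{-L}\le e^\tau$. Define

$$T=(1-\omega)A_4,\qquad S=(I-T^*T)^{1/2},\qquad S_*=(I-TT^*)^{1/2}.$$

Then $\|S^{-1}\|_2\le\omega^{-1/2}$. For a contraction $W$, consider the matrix Möbius map

$$\mathcal M(W)=S_*^{-1}(W-T)(I-T^*W)^{-1}S.$$

Expanding, and using $S_*^{-2}T=TS^{-2}$, gives the classical identity

$$\|S^{-1}(I-T^*W)v\|^2-\|S_*^{-1}(W-T)v\|^2=\|v\|^2-\|Wv\|^2.\tag{8}$$

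In particular, $\mathcal M(zI)$ is unitary for $|z|=1$.

**Contraction.** Fix $|x|\le1$ and let $W=r\Phi(x)$. For a vector $v$, put $\Delta=(\|v\|^2-\|Wv\|^2)^{1/2}\ge\omega\|v\|$. By (3) and the parallelogram law,

$$\Delta^2\ge\|v\|^2-\|\Phi v\|^2\ge\tfrac12\big(\|v\|^2-\|A_4v\|^2\big)+\|(A_4-\Phi)v\|^2.$$

It follows that

$$\|(T-W)v\|\le2\omega\|v\|+\Delta\le3\Delta,\qquad \|Sv\|^2\le2\Delta^2+2\omega\|v\|^2\le4\Delta^2/\omega.$$

Hence the vector $u=S^{-1}(I-T^*W)v=Sv+S^{-1}T^*(T-W)v$ has norm at most $5\Delta/\sqrt\omega$. By (8),

$$\|u\|^2-\|\mathcal M(W)u\|^2=\Delta^2\ge\omega\|u\|^2/25.$$

Every vector $u$ arises in this way, so $\|\mathcal M(W)\|_2\le e^{-\omega/50}$.

**The multiplier.** Let $X=(W-T)(I-T^*W)^{-1}$ and $s=\lceil100\tau/\omega\rceil$. Define

$$E(x,y)=S^{-1}(yI-T^*)(I-yT)^{-1}XS,\qquad G=\det(I-E^s).$$

These are holomorphic near the closed bidisc. On the torus, $E=\mathcal M(y^{-1}I)^{-1}\mathcal M(W)$, so $\|E^s\|_2\le e^{-2\tau}$. Condition (a) of Lemma 3.1 follows:

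$$|1-G|\le(1+e^{-2\tau})^N-1\le2Ne^{-2\tau}=\varepsilon e^{-\tau}\le\varepsilon r^L.$$

**Degree.** We have $G=\prod_{\mu^s=1}\det(I-\mu E)$. Sylvester's determinant identity gives

$$\det(I-yT)\det(I-\mu E)=\det\big(I-yT-\mu X(yI-T^*)\big),$$

a polynomial in $y$ of degree at most $N$. Since $X+T=(I+XT^*)W$, the matrix on the right equals $(I+XT^*)(I-yW)$ when $\mu=1$. That factor is therefore divisible by $\chi(x,ry)$.

Thus condition (b) holds with $Q=\det(I-yT)^s$ and $\rho=Ns\lesssim N\sqrt{L\tau}$. This proves Theorem 4.2. $\square$

## C Lower Bounds

We may assume that $L$ exceeds an absolute constant, because every nonzero kernel has approximate rank at least one. As before, $n=i+j$ and $d=i-j$.

### C.1 Realizing the Examples

**Lemma C.1.** *Let $m,l\ge1$, and let $p$ be a real polynomial of degree at most $2l-2$. The matrix (6) is a limit of linear combinations of $2m(2l-1)$ matrices $\alpha^i\beta^jP_{ij}$, where $0<|\alpha|,|\beta|<1$ and the phases of $\alpha,\beta$ are $m$-th roots of unity. For $m=1$, the coefficients are real.*

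*Proof.* In $(n+1)p(d)$, replace $d$ by $(e^{\delta d}-1)/\delta$ and $n$ by $(1-e^{-\delta n})/\delta$, and multiply by $e^{-2l\delta n}$. The result is a real combination of $2(2l-1)$ functions $\alpha^i\beta^j$ with $0<\alpha,\beta<1$. It tends to $(n+1)p(d)$ as $\delta\downarrow0$. Finally, $\mathbf 1[m\mid d]=m^{-1}\sum_{\zeta^m=1}\zeta^i\zeta^{-j}$. $\square$

By Section 3.3, the matrix (6) is therefore a limit of plain kernels with $2m(2l-1)$ states and at most $m$ phases.

**Binomial estimates.** For $0\le i,j<L$,

$$P_{ij}\le\frac{2e^{-d^2/(4L)}}{\sqrt{n+1}},\tag{9}$$

$$P_{ij}\ge\frac1{4\sqrt L}\qquad\text{if }\max(i,j)\ge L/2\text{ and }|d|\le\sqrt L/2.\tag{10}$$

To see this, recall that the central value on antidiagonal $n$ lies between $(2(n+1))^{-1/2}$ and $(n+1)^{-1/2}$. It occurs at $d_0\in\{0,1\}$. Moving from offset $d'-2$ to offset $d'$ multiplies the value by $(1-t)/(1+t)$, where $t=(d'-1)/(n+1)$. This factor is at most $e^{-2t}$, and at least $e^{-4t}$ when $t\le1/2$. Up to offset $|d|$, the values of $t$ sum to $(d^2-d_0^2)/(4(n+1))$. Both estimates follow, using $n+1\le2L$ and, for (10), $n+1\ge L/2$.

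### C.2 Dependence on the Number of States

**Proposition C.2.** *For all $m,l\ge1$, some matrix (6) with real $p$ of degree at most $2l-2$ satisfies $\operatorname{rank}_{1/2}(K)\gtrsim\min\{L,m\sqrt{lL}\}$. For $l=1$ one can take $p=1$. Moreover, $\operatorname{rank}_{1/2}(P)\gtrsim\sqrt L$.*

*Proof.* Let $w=8\sqrt{L/l}$, $u=d/w$ and $f(u)=(\sin u/u)^2$. Let $p(d)$ be the Taylor polynomial of $f$ at zero of degree $2l-2$, evaluated at $u$. The function $f$ is even and is the Fourier transform of a probability measure on $[-2,2]$. Hence

$$|f(u)-p(d)|\le(2u)^{2l}/(2l)!.$$

We have $d^2/(4L)=16u^2/l$. Applying $e^{-t}\le k!/t^k$ with $k=l$ and with $k=l+1$, and using $l!\,l^l\le(2l)!$, gives

$$e^{-d^2/(4L)}|f(u)-p(d)|\le4^{-l}\min\Big\{1,\frac{l(l+1)}{16u^2}\Big\}\le\min\{1,u^{-2}\}.$$

Since also $|f(u)|\le\min\{1,u^{-2}\}$, estimate (9) yields

$$|K_{ij}|\le6\sqrt L\,\min\{1,w^2/d^2\}\,\mathbf 1[m\mid d].\tag{11}$$

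The matrix $K$ is symmetric, so its spectral norm is at most its largest absolute row sum. Thus $\|K\|_2\le6\sqrt L(1+4w/m)$.

For $0\le d\le w/16$ we have $p(d)\ge1/2$ and $d\le\sqrt L/2$. By (10), each row $i\ge L/2$ has $\gtrsim1+w/m$ entries of size at least $\sqrt L/16$. Hence $\|K\|_F^2\gtrsim L^2(1+w/m)$, and (2) gives

$$\operatorname{rank}_{1/2}(K)\gtrsim\frac L{1+w/m}\gtrsim\min\{L,m\sqrt{lL}\}.$$

The rows of the symmetric matrix $P$ sum to at most $2$, and (10) gives $\|P\|_F^2\gtrsim\sqrt L$. The last claim follows from (2). $\square$

### C.3 Dependence on the Error

**Proposition C.3.** *Let $K_{ij}=(n+1)^\nu P_{ij}\mathbf 1[m\mid d]$, where either $\nu=0$ and $m=1$, or $\nu=1$ and $1\le m\le\sqrt L$. For $0<\varepsilon\le1/2$,*

$$\operatorname{rank}_\varepsilon(K)\gtrsim\min\{L,m\sqrt{L\log(1/\varepsilon)}\}.$$

*Proof.* In both cases,

$$\|K\|_F^2\lesssim L^{2\nu+1/2}/m.\tag{12}$$

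For $\nu=1$ this follows from (11) with $l=1$. For $\nu=0$ it follows from (9), because each antidiagonal of $P$ sums to at most one.

**Extracting a Gaussian factor.** Put $u_i=i+(1+\nu)/2\in(0,L]$, so that

$$K_{ij}=\Gamma(u_i+u_j)\,\frac{2^{-i}}{i!}\,\frac{2^{-j}}{j!}\,\mathbf 1[m\mid d].$$

Let $\ell(u)=\sqrt{2L}\log(u+L)$ and $\ell_i=\ell(u_i)$. On $(0,L]$ we have $(2L)^{-1/2}\le\ell'\le(2/L)^{1/2}$. We claim that

$$Z_{ij}=e^{(\ell_i-\ell_j)^2/2}K_{ij}$$

is positive semidefinite (PSD). By the integral formula for $(\log\Gamma)''$, the mixed derivative of $\log\Gamma(a+b)-\ell(a)\ell(b)$ is

$$\int_0^\infty e^{-(a+b)t}\Big(\frac t{1-e^{-t}}-1\Big)dt+\frac{(a-L)(b-L)}{(a+L)(b+L)}\cdot\frac1{a+b}.$$

Both terms are PSD kernels on $(0,\infty)$. Integrating in each variable from $1$ shows that $\log\Gamma(a+b)-\ell(a)\ell(b)$ is a PSD kernel plus a term of the form $\psi(a)+\psi(b)$. Its exponential is PSD by the Schur product theorem. Symmetric diagonal scaling and entrywise multiplication by the PSD matrix $\mathbf 1[m\mid d]$ now give $Z$. This proves the claim.

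**A banded minorant.** Fix a smooth even real function $g_0$, supported in $[-1,1]$, with $g_0(0)>0$ and $\hat g_0\ge0$. The self-convolution of an even bump will do. For a large constant $\Xi$, a positive multiple $g$ of $g_0+g_0''/\Xi^2$ satisfies $g\ge1$ on some interval $[-\gamma,\gamma]$ with $0<\gamma\le1$. Moreover, $\hat g(\xi)\le0$ for $|\xi|\ge\Xi$.

Let $0<\lambda\le1$. The Fourier transform of $g(u/\lambda)$ is bounded by an absolute constant and is nonpositive outside $|\xi|\le\Xi/\lambda$. On that interval, the transform of $e^{-u^2/2}$ is at least $e^{-\Xi^2/(2\lambda^2)}$. So, for a large absolute constant $\kappa_1$, the function

$$e^{-u^2/2}-e^{-\kappa_1/\lambda^2}g(u/\lambda)$$

has a nonnegative transform and is positive definite. Evaluate it at $\ell_i-\ell_j$ and take the entrywise product with $Z$. This gives

$$K\succeq e^{-\kappa_1/\lambda^2}\widetilde K,\qquad \widetilde K_{ij}=g\big((\ell_i-\ell_j)/\lambda\big)Z_{ij}.\tag{13}$$

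**Test vectors.** Suppose that $2m/(\gamma\sqrt L)\le\lambda\le1$. In $[L/2,L)$, choose $\gtrsim\sqrt L/\lambda$ intervals, each containing $\lfloor\gamma\lambda\sqrt L/2\rfloor\ge m$ integers, with starting points $\lceil3\lambda\sqrt L\rceil$ apart. Split each interval into residue classes modulo $m$. This produces $k\gtrsim m\sqrt L/\lambda$ disjoint sets, each of size $\gtrsim\lambda\sqrt L/m$.

For $i,j$ in different sets we have $\widetilde K_{ij}=0$, since either $m\nmid d$ or $|\ell_i-\ell_j|>\lambda$. For $i,j$ in the same set we have $|\ell_i-\ell_j|\le\gamma\lambda$, so (10) gives $\widetilde K_{ij}\ge K_{ij}\gtrsim L^{\nu-1/2}$.

Apply (13) and the min–max principle to the span of the indicators of these sets. It follows that $K$ has at least $k$ eigenvalues that are

$$\gtrsim e^{-\kappa_1/\lambda^2}\lambda L^\nu/m.$$

By (12), every $K'$ of rank at most $k/2$ then satisfies

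$$\|K-K'\|_F^2\gtrsim k\,e^{-2\kappa_1/\lambda^2}\lambda^2L^{2\nu}/m^2\gtrsim\lambda e^{-2\kappa_1/\lambda^2}\|K\|_F^2.$$

For a large absolute constant $\kappa_2$, this implies $\|K-K'\|_F>e^{-\kappa_2/\lambda^2}\|K\|_F$.

**Choice of scale.** Take

$$\lambda=\max\Big\{\sqrt{\kappa_2/\log(1/\varepsilon)},\ \frac{2m}{\gamma\sqrt L}\Big\}.$$

If $\lambda\le1$, then $\operatorname{rank}_\varepsilon(K)>k/2\gtrsim m\sqrt L/\lambda$, which is the claimed bound. If $\lambda>1$, the claimed bound is $O(m\sqrt L)$ and follows from Proposition C.2 with $l=1$. $\square$

### C.4 Completing the Proof of Theorem 4.1

**Plain kernels.** Let $1\le J\le N$. It suffices to attain each of the two orders

$$\min\{L,J\sqrt{L\log(1/\varepsilon)}\}\qquad\text{and}\qquad\min\{L,\sqrt{JNL}\}.$$

For the first, use Proposition C.3. If $J=1$, take $\nu=0$, which needs one real state. If $J\ge2$, take $\nu=1$ and $m=\min\{\lfloor J/2\rfloor,\lfloor\sqrt L\rfloor\}$, which needs $2m\le N$ states.

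If $N<4J$, the first order dominates the second up to a constant. Otherwise, use Proposition C.2 with $m=J$ and $l=\lfloor N/(4J)\rfloor$. Lemma C.1 and the openness property of Section 2.1 turn these matrices into actual layers, which are real when $J=1$.

**Relaxed kernels.** We simulate each state used above by two relaxed states, at the cost of shifting the kernel by one pixel. The entry at the origin can be set freely through $D$.

For the first state, take $A_1=A_3=A_4=1$, $A_2=1-\delta$ and $(C_1,C_2)=(1,-1)$. Choose $B_1,B_2$ with $B_1+(1-\delta)B_2=0$ and $B_1+B_2=2$. Then $h_{i,0}=v_{i,0}=h_{0,j}=0$ and $v_{0,j}=2$ for $i,j\ge1$.

Let $\delta\downarrow0$, and put $s=(h+v)/2$ away from the origin. In the limit, for $i,j\ge1$,

$$s_{i,0}=0,\qquad s_{0,j}=1,\qquad s_{i,j}=\tfrac12(s_{i-1,j}+s_{i,j-1}),\qquad K_{ij}=s_{i-1,j}-s_{i,j-1}.$$

Hence $K_{i,1}=2^{1-i}$, $K_{1,j}=2^{1-j}$, and $K_{ij}=\frac12(K_{i-1,j}+K_{i,j-1})$ for $i,j\ge2$. Therefore $K_{ij}=P_{i-1,j-1}$ for all $i,j\ge1$.

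Away from the origin, the only other nonzero entries are the equal entries $K_{0,j}$. A second state, with $A_4=B_2=1$ and $A_1=A_2=A_3=B_1=0$, cancels them and vanishes in the interior.

Now multiply $A_1,A_2$ by $\alpha$ and $A_3,A_4$ by $\beta$ in both states. This multiplies $K_{ij}$ by $\alpha^i\beta^j$, and both states have $A_4=\beta$. After rescaling the read-out, two relaxed states thus give in the limit the matrix $\alpha^{i-1}\beta^{j-1}P_{i-1,j-1}$, bordered by a zero row and column.

Apply the plain construction with grid size $L-1$, with $\lfloor N/2\rfloor$ states and with $\min\{J,\lfloor N/2\rfloor\}$ phases. For $N\ge2$, this changes the bound by only a constant factor. $\square$

## D Proofs of the Corollaries

**Proof of Corollary 4.3.** A separable SSM of order $\rho$ has rank at most $\rho$, so Theorem 4.1 gives the lower bounds. Order $L$ always suffices, by using shift matrices. We may therefore assume that the construction of Appendix A applies with error $\varepsilon/2$.

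Consider the span of the series $y^l/(Q(y/r)q(y))$ in (5), for $0\le l\le\rho+2N$. The denominator has degree at most $\rho+N$, so this space is invariant under the backward shift $f\mapsto(f-f(0))/y$. The vector of $j$-th coefficients of these series therefore has the form $\mathsf A'^{\,j}\mathsf b'$, in dimension $\rho+2N+1$.

By Lemma 3.1, orthogonally projecting the rows of $K$ onto the span of these coefficient sequences changes $K$ by at most $\frac\varepsilon2\|K\|_F$. The real and complex classes are each closed under exchanging the axes, so the same argument applies to the columns. Performing both projections gives a separable SSM of the required order, with error at most $\varepsilon\|K\|_F$. $\square$

**Proof of Corollary 4.4.** Suppose $\|K-I_L\|_F\le\sqrt L/2$, so that $\|K\|_F\le1.5\sqrt L$. Any matrix within relative error $1/10$ of $K$ is within $0.65\sqrt L$ of $I_L$, and thus has rank at least $L/2$. The layer has at most $\min\{J,N\}$ phases, so Appendix A gives $N\min\{J,N\}\gtrsim L$. This is the lower bound.

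For the upper bound, use the matrix from the proof of Proposition C.2 with $m=\min\{J,\lfloor\sqrt L\rfloor\}$ and $l=\lceil\kappa L/m^2\rceil$, where $\kappa$ is a large absolute constant. It needs $O(L/m)$ states, which are real when $J=1$.

Its diagonal entries are $(2i+1)P_{ii}\sim2\sqrt{i/\pi}$. The diagonal part thus has squared norm $\asymp L^2$, and the cosine of its angle with $I_L$ tends to $2\sqrt2/3$. Its best scalar multiple approximates $I_L$ with relative error tending to $1/3$.

By (11), the off-diagonal part has squared norm $\lesssim L^2(w/m)^4\lesssim L^2/\kappa^2$. For large $\kappa$ and $L$, the total relative error is therefore below $0.4$. This leaves room for the limit in Lemma C.1 and for the one diagonal entry lost in the relaxed simulation. $\square$
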